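# Approximating Coarse-Grained Gibbs States by Exact Quantum Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Poulin suggested that coarse graining should turn the Gibbs state of any local Hamiltonian into a quantum Markov network. The conditional mutual information of Gibbs states is now known to decay exponentially, but small conditional mutual information does not in general imply closeness to an exact Markov network. We prove such closeness for finite-range Hamiltonians in three settings, after adding uncorrelated ancillas.

At every positive temperature and in every dimension, a Gibbs state is close to an exact Markov chain across any shield whose width exceeds the size of the shielded boundary by a large polylogarithmic factor. On a chain, every state with exponentially decaying conditional mutual information agrees with the Gibbs state of a commuting local Hamiltonian, on any fixed number of adjacent blocks of size $\ell$, up to an error $O(\log\ell/\ell)$. The same holds for high-temperature Gibbs states in every dimension. This rate is optimal up to the logarithm. The full network statement at low temperature in two or more dimensions remains open.

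## I. Introduction

A probability distribution on the vertices of a graph is a Markov network if two sets of variables become independent once we condition on any set that separates them. By the Hammersley–Clifford theorem [1], the positive Markov networks are exactly the Gibbs distributions of local Hamiltonians.

The quantum situation is less symmetric. A positive quantum Markov network is the Gibbs state of a local Hamiltonian [2], and every Hamiltonian with commuting local terms produces one. Brown and Poulin [3] proved that commutation is also necessary on graphs without triangles, extending a result for trees [4]. The Gibbs state of a typical Hamiltonian is therefore not a Markov network. They suggested that this is a short-distance effect: if every phase contains a commuting model, renormalization should carry every Gibbs state to a Markov network.

Later work has addressed an entropic version of this suggestion. Decay of the conditional mutual information of Gibbs states was proved for chains [5], for small regions [6], and recently for arbitrary partitions at every temperature [7]. At high temperature it also holds for all marginals [8].

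These results do not produce an exact Markov network or a commuting Hamiltonian near the Gibbs state. Indeed, a state can have arbitrarily small conditional mutual information while remaining far from every Markov chain [9, 10]. Deleting the interactions between large blocks does not work either, because the error on two adjacent blocks does not decrease with their size.

In this article we construct the exact Markov networks. Throughout, we allow ancillas that are uncorrelated with the system and with each other. Our results are as follows.

1. For a Gibbs state at any positive temperature, entanglement across a shield is the only obstruction to closeness to an exact Markov chain, provided the shielded boundary is polynomial in the width of the shield. For sufficiently wide shields there is no obstruction (Theorems 1 and 2).
2. Every state on a chain with exponentially decaying conditional mutual information coarse grains to a commuting Gibbs state (Theorem 3). Ref. [5] had approximated such states by Gibbs states of local Hamiltonians whose terms need not commute.
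3. In any dimension, the same conclusion holds for states taken to a commuting Gibbs state by a nearly reversible circuit of channels with a bounded number of gates per block (Theorem 4). This covers all high-temperature Gibbs states (Theorem 5).
4. For chains and at high temperature, the error at scale $\ell$ is $O(\log\ell/\ell)$. It cannot in general be smaller than order $1/\ell$, even though the conditional mutual information is exponentially small (Theorem 6).

In the network statements, the error is measured on a fixed number of whole blocks, uniformly in the size of the system.

The method is to replace recovery channels by unitaries, since conjugation by a unitary preserves commutation. This replacement has its origins in the work of Connes and Størmer [11] and Haagerup [12] on von Neumann algebras. The martingale approximation of states on injective factors [13] is a non-quantitative relative of Theorem 2(a).

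## II. Exact and approximate Markov networks

### A. Markov chains

All Hilbert spaces are finite dimensional and logarithms are natural. We write $d_X$ for the dimension of a system $X$ and $\pi_X$ for its maximally mixed state. States are compared in the Hellinger distance, which satisfies

$$
\mathsf d(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_2,\qquad \mathsf d^2\le\|\rho-\sigma\|_1\le 2\,\mathsf d .
$$

It does not increase under channels, and its square is at most the relative entropy. We write $\mathsf d_Y$ for the distance between marginals on $Y$.

A state $\sigma$ is a Markov chain $A$–$B$–$C$ if $I(A:C|B)=S(AB)+S(BC)-S(ABC)-S(B)$ vanishes. This holds if and only if [14]

$$
\mathcal H_B=\bigoplus_z L_z\otimes R_z,\qquad \sigma=\bigoplus_z p_z\,\sigma^z_{AL_z}\otimes\sigma^z_{R_zC}. \tag{1}
$$

Perturbing the weights and factors shows that every Markov chain is a limit of full-rank ones. These have the form

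$$
\sigma=e^{H_{AB}+H_{BC}},\qquad [H_{AB},H_{BC}]=0. \tag{2}
$$

**Definition 1 (Markov distance).** For a state $\rho_{ABC}$, let $\Delta(A:C|B)$ be the infimum of $\mathsf d(\rho\otimes\omega,\sigma)$ over ancillas $K$, states $\omega$ of $K$, and Markov chains $\sigma$ on $A$–$BK$–$C$.

Let $\operatorname{ent}(A:C)$ be the trace-norm distance from $\rho_{AC}$ to the separable states. Tracing out the middle system in Eq. (1) leaves a separable state, so

$$
\operatorname{ent}(A:C)\le 2\,\Delta(A:C|B). \tag{3}
$$

The antisymmetric states of Ref. [10] have $I(A:C|B)\to0$ while $\operatorname{ent}(A:C)$ stays bounded below. Thus small conditional mutual information alone does not make $\Delta$ small.

We use two known consequences of small conditional mutual information. First, there is a channel $\mathcal R:B\to AB$ such that [15]

$$
\|\mathcal R(\rho_{BC})-\rho_{ABC}\|_1\le 2\,I(A:C|B)^{1/2}. \tag{4}
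$$

Second, the faithfulness of squashed entanglement gives [16]

$$
\operatorname{ent}(A:C)\le c\,d_A\,I(A:C|B)^{1/4}. \tag{5}
$$

Here and below, $c$ is a positive constant that may change from line to line. It is universal unless stated otherwise.

### B. Networks and Gibbs states

Let $\Lambda$ be a finite box in $\mathbb Z^D$ with the sup-norm distance, carrying a particle of dimension at most $q$ on each site. We consider Gibbs states $\rho\propto e^{-\beta H}$, where $H=\sum_X h_X$, $\|h_X\|\le1$, and $X$ runs over sets of diameter at most $r\ge1$. In statements about Gibbs states, constants may depend on $D,q,r,\beta$, but never on $\Lambda$.

We write $A^w$ for the set of sites within distance $w$ of $A$, and $\partial A$ for the sites of $A$ within distance $r$ of $\Lambda\setminus A$. We will need the bound

$$
I(A:C|B)\le c\,\min(|\partial A|,|\partial C|)\,e^{-\operatorname{dist}(A,C)/\xi}, \tag{6}
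$$

where $\xi$ is a constant.

**Theorem A (Nishikawa and Kuwahara [7], Theorem 1).** *At every $\beta>0$, the Gibbs state satisfies Eq. (6) for all partitions $\Lambda=A\sqcup B\sqcup C$.*

**Theorem B (Kim, Yang and Lee [8], Theorems 1 and 2).** *There is $\beta_0(D,q,r)>0$ such that, for $\beta\le\beta_0$, the Gibbs state satisfies Eq. (6) for all disjoint $A,B,C\subseteq\Lambda$, including $B=\emptyset$.*

A *commuting Gibbs state of range $R$* is a state $\exp(\sum_X g_X)$ whose Hermitian terms $g_X$ commute and have diameter at most $R$. Ancillas are attached to sites and are counted as part of them. Cut the lattice into cubes of side $R$ and join cubes that touch. The terms then act on cliques of the resulting graph, so the state is an exact positive Markov network on that graph [3, Theorem 3].

## III. Coarse-grained versions of the Hammersley–Clifford Theorem

### A. Approximate independence implies unitary erasure

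We begin with two tools. The first rounds a completely positive map to a unitary by taking the polar part of a random combination of its Kraus operators. Random combinations are used for this purpose in Ref. [12], and free coefficients appear in the operator space Grothendieck inequality [17].

**Lemma 1.** *For each $0<\eta\le1/2$ there is an integer $N$, with $\log N\le c\eta^{-4}$, such that the following holds. Let $\rho_0,\rho_1$ be states on $RX$. Let $\Psi$ be a completely positive map on $X$ with*

$$
\Psi(1)\le1,\qquad \Psi^\dagger(1)\le1,\qquad \operatorname{Tr}[\sqrt{\rho_1}\,\Psi(\sqrt{\rho_0})]\ge1-\eta .
$$

*Then some unitary $u$ on $X\otimes\mathbb C^N$ satisfies*

$$
\mathsf d\big(u(\rho_0\otimes\pi_N)u^\dagger,\ \rho_1\otimes\pi_N\big)^2\le c\,\eta\log(1/\eta).
$$

To prove this, note that $D_1=1-\Psi(1)$ and $D_0=1-\Psi^\dagger(1)$ have the same trace. If it is nonzero, add to $\Psi$ the completely positive map $x\mapsto \operatorname{Tr}(D_0x)D_1/\operatorname{Tr}D_0$. This cannot decrease the overlap, so we may assume that $\Psi$ is unital and trace preserving.

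Let $k_j$ be its Kraus operators. Adjoin a qubit and put $\hat k_j=k_j\otimes|1\rangle\langle0|$. Let $a_\alpha$ run over the Hermitian operators $(\hat k_j+\hat k_j^\dagger)/\sqrt2$ and $i(\hat k_j-\hat k_j^\dagger)/\sqrt2$. Then $\sum_\alpha a_\alpha^2=1$, and

$$
T(x)=\sum_\alpha a_\alpha xa_\alpha=\sum_j\big(\hat k_jx\hat k_j^\dagger+\hat k_j^\dagger x\hat k_j\big)
$$

is a self-adjoint contraction for the Hilbert–Schmidt norm. Define

$$
\zeta=\tfrac1{\sqrt2}\big(\sqrt{\rho_0}\otimes|0\rangle\langle0|+\sqrt{\rho_1}\otimes|1\rangle\langle1|\big),\qquad r_n=\operatorname{Tr}[\zeta\,T^n(\zeta)].
$$

We have $\|\zeta\|_2=1$ and $r_1\ge1-\eta$. Since $1-x^n\le n(1-x)$ on $[-1,1]$, the spectral theorem gives

$$
1-r_n\le\min(2,n\eta). \tag{7}
$$

Let $G_\alpha$ be independent $N\times N$ GUE matrices with entries of variance $1/N$. Put $S=\sum_\alpha a_\alpha\otimes G_\alpha$ and $\Xi=\zeta\otimes 1/\sqrt N$. Left and right multiplication by $S$ commute, so there is a probability measure $\mu_N$ on $\mathbb R^2$ with

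$$
\int f(x)g(y)\,d\mu_N=\mathbb E\operatorname{Tr}[\Xi f(S)\,\Xi\, g(S)].
$$

By the Wick formula [18], a moment of $\mu_N$ of total degree $k$ is a sum over pairings of $k$ indices. Non-crossing pairings have weight 1, and the others have weight at most $N^{-2}$.

The coefficient of each pairing has modulus at most 1. To see this, write it as $\sum_\gamma\operatorname{Tr}[A_\gamma\zeta B_\gamma\zeta]$, where $\gamma$ lists the indices paired between the two powers of $S$ and the other indices have been summed. Each of the columns $(A_\gamma)$ and $(B_\gamma)$ is a product of isometries $\sum_\alpha a_\alpha\otimes|\alpha\rangle$ and their adjoints, with one register per pair. The columns are therefore contractions, and Cauchy–Schwarz gives the bound.

It follows that $\mu_N$ converges to a measure $\mu$ on $[-2,2]^2$. Their moments of even degree $k$ differ by at most $(k-1)!!\,N^{-2}$, and their odd-degree moments vanish.

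The non-crossing pairings are reproduced by replacing $G_\alpha$ with $l_\alpha+l_\alpha^\dagger$, where $l_\alpha$ are the creation operators on the full Fock space, and replacing the normalized trace with the expectation in the vacuum $|\Omega\rangle$ [18]. Then $S$ becomes $V+V^\dagger$, where $V=\sum_\alpha a_\alpha\otimes l_\alpha$ satisfies $V^\dagger V=1$ and $V^\dagger|\Omega\rangle=0$.

Let $P_0=1$, $P_1=x$ and $P_{n+1}=xP_n-P_{n-1}$ be the orthonormal polynomials of the semicircle law. Induction gives $P_n(V+V^\dagger)|\Omega\rangle=V^n|\Omega\rangle$, and hence

$$
\int P_m(x)P_n(y)\,d\mu=\delta_{mn}r_n .
$$

In particular both marginals of $\mu$ are semicircular. The coefficients in $\operatorname{sgn}=\sum_n b_nP_n$ are

$$
b_n=\frac2\pi\int_0^\pi\operatorname{sgn}(\cos\vartheta)\sin((n+1)\vartheta)\sin\vartheta\,d\vartheta=O(1/n).
$$

Using Eq. (7), we obtain

$$
2\mu(xy\le0)=\sum_nb_n^2(1-r_n)\le c\,\eta\log(1/\eta). \tag{8}
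$$

To return to finite $N$, choose $F:\mathbb R^2\to[0,1]$ with period 8 in each variable and Lipschitz constant $1/\eta$. Take it equal to 1 on $\{xy\le0\}\cap[-3,3]^2$, and equal to 0 at points of $[-4,4]^2$ farther than $\eta$ from this set. The marginals of $\mu$ have bounded density, so $\int F\,d\mu\le\mu(xy\le0)+c\eta$.

By Jackson's theorem, $F$ is uniformly within $\eta$ of a trigonometric polynomial of degree $O(\eta^{-2})$, whose coefficients have modulus at most 2. The moment bound shows that the Fourier transforms of $\mu_N$ and $\mu$ at $(s,t)$ differ by at most $N^{-2}e^{(|s|+|t|)^2/2}$. It also bounds the mass of $\mu_N$ outside $[-3,3]^2$ by $2\cdot9^{-k}(4^k+(2k)^kN^{-2})$, where we take $k=\lceil2\log(1/\eta)\rceil$. For $\log N$ a large enough multiple of $\eta^{-4}$, these estimates give

$$
\mu_N(xy\le0)\le\mu(xy\le0)+c\eta. \tag{9}
$$

Fix a sample of $S$ for which the spectral weight of $\{xy\le0\}$ is at most its mean. Write $S=J\otimes|1\rangle\langle0|+\text{h.c.}$ and $J=u|J|$, with $u$ unitary on $X\otimes\mathbb C^N$. The Hermitian unitary $W=u\otimes|1\rangle\langle0|+\text{h.c.}$ satisfies $WS=SW=|S|$. Conjugation by $W$ is therefore the identity on the joint spectral subspace $\{xy>0\}$, and

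$$
\operatorname{Tr}\big[\sqrt{\rho_1\otimes\pi_N}\;u\sqrt{\rho_0\otimes\pi_N}\,u^\dagger\big]=\operatorname{Tr}[\Xi W\Xi W]\ge1-2\mu_N(xy\le0).
$$

Equations (8) and (9) complete the proof. ∎

For $0<\epsilon\le e^{-3}$, define

$$
\varphi(\epsilon)=\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}.
$$

The second tool says that a conditionally independent system can be erased by a unitary, using an ancilla that is returned almost unchanged.

**Lemma 2.** *Given $d_C$ and $\epsilon$, there is an ancilla $K$ with $\log d_K\le c\log(2d_C)\log^8(1/\epsilon)$, and a full-rank state $\omega$ of $K$, with the following property. Whenever $I(A:C|B)_\rho\le\epsilon$, some unitary $u$ on $BCK$ satisfies*

$$
\mathsf d\big(u(\rho_{AB}\otimes\pi_C\otimes\omega)u^\dagger,\ \rho_{ABC}\otimes\omega\big)\le c\,\varphi(\epsilon).
$$

By continuity and compactness of the unitary group, it suffices to treat full-rank states with $I=I(A:C|B)\le2\epsilon$. We may also assume that $L=\log(1/\epsilon)$ is large. Put

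$$
\rho_1=\rho_{ABC},\quad \rho_0=\rho_{AB}\otimes\pi_C,\quad \tau_1=\rho_{BC},\quad \tau_0=\rho_B\otimes\pi_C .
$$

We first use complex interpolation, in the spirit of Ref. [19], on a function that also appears in Ref. [7]:

$$
f(z)=\operatorname{Tr}[\rho_1^{1-z}\tau_1^z\tau_0^{-z}\rho_0^z],\qquad f(0)=1,\qquad f'(0)=-I.
$$

Clearly $|f|\le1$ on $\operatorname{Re}z=0$. The same holds on $\operatorname{Re}z=1/2$ by Cauchy–Schwarz, because there $\|\tau_1^z\tau_0^{-z}\rho_0^z\|_2=1$. Since $f$ is bounded on the strip between these lines, $1-\operatorname{Re}f$ is a nonnegative harmonic function on it.

Map the strip to the upper half-plane by $y=e^{2\pi iz}$. Harnack's inequality bounds the value at $y$ by the value at $y'$ times $2+|y-y'|^2/(\operatorname{Im}y\operatorname{Im}y')$. Taking $y'=e^{2\pi ix}$ and letting $x\downarrow0$ gives

$$
1-\operatorname{Re}f(\tfrac14+it)\le\frac I\pi\cosh2\pi t. \tag{10}
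$$

Let $e_j$ be Kraus operators of the completely depolarizing channel on $C$, and let $\mathcal P_z$ be the map with Kraus operators $\tau_1^ze_j\tau_0^{-z}$. The $e_j$ commute with $\tau_0$ and $\rho_0$. Hence $\mathcal P_{it}(1)=1$, $\mathcal P^\dagger_{1/2+it}(1)=1$, and

$$
g(z):=\operatorname{Tr}[\sqrt{\rho_1}\,\mathcal P_z(\sqrt{\rho_0})]=\|\rho_1^{1/4}\tau_1^z\tau_0^{-z}\rho_0^{1/4}\|_2^2 .
$$

Hölder's inequality and $\tau_1\le d_C^2\tau_0$ give

$$
g(\tfrac14+it)\ge|f(\tfrac14+it)|^2,\qquad g(it)\le1,\qquad g(\tfrac12+it)\le d_C^2. \tag{11}
$$

Next we resolve the Kraus operators in frequency. Let $\gamma$ be the centered Gaussian density of variance $s^2=16\pi^2L^{-2}\log L$. Take the matrix element of $e_j$ from an eigenvector of $\tau_0$ with eigenvalue $p_0$ to an eigenvector of $\tau_1$ with eigenvalue $p_1$, and multiply it by $\gamma(\log(p_1/p_0)-\nu)^{1/2}$. Let $\Phi_\nu$ be the map with the resulting Kraus operators. Gaussian integration of each pair of matrix elements gives, for real $a$,

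$$
\int e^{2a\nu}\Phi_\nu\,d\nu=e^{2a^2s^2}\,\mathbb E_t\,\mathcal P_{a+it}, \tag{12}
$$

where $t$ is a centered Gaussian of variance $1/(4s^2)$.

The frequency $\nu$ is absorbed by the embezzling state $\theta\propto\sum_{i\le n}i^{-1}|i\rangle\langle i|$ of Ref. [20], using a construction of Regev and Vidick [21]. Let $M_\nu(i,j)$ be the length of $[i-1,i]\cap e^\nu[j-1,j]$, and set

$$
\mathcal M_\nu(x)=\sum_{i,j\le n}M_\nu(i,j)\,x_{jj}\,|i\rangle\langle i| .
$$

Then $\mathcal M_\nu(1)\le1$ and $\mathcal M_\nu^\dagger(1)\le e^\nu$. Moreover,

$$
\operatorname{Tr}[\sqrt\theta\,\mathcal M_\nu(\sqrt\theta)]
\ge\frac{e^{\nu/2}}{1+\log n}\int_0^{n\min(1,e^\nu)}\frac{dx}{x+\max(1,e^\nu)}
\ge e^{\nu/2}\Big(1-\frac{1+|\nu|}{1+\log n}\Big). \tag{13}
$$

By Eq. (12) with $a=0$ and $a=1/2$, the map

$$
\Psi=e^{-s^2/2}\int\Phi_\nu\otimes\mathcal M_\nu\,d\nu
$$

satisfies $\Psi(1)\le1$ and $\Psi^\dagger(1)\le1$.

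It remains to estimate its overlap. Put $\chi(\nu)=e^{\nu/2}\operatorname{Tr}[\sqrt{\rho_1}\,\Phi_\nu(\sqrt{\rho_0})]\ge0$. The event $|t|>L/4\pi$ has probability at most $2L^{-2}$. Outside this event, Eqs. (10) and (11) give $g(\frac14+it)\ge1-2\sqrt\epsilon$. Equation (12) with $a=1/4$ now shows that $\int\chi\ge1-cL^{-2}$.

With $a=0$ and $a=1/2$, the same equation shows that $\int\chi\,e^{|\nu|/2}\le3d_C^2$. So the frequencies with $|\nu|>\nu_0=2\log(3d_C^2L^2)$ carry weight at most $L^{-2}$. Choose $n=\lceil e^{L^2(1+\nu_0)}\rceil$. Equation (13) yields

$$
\operatorname{Tr}\big[\sqrt{\rho_1\otimes\theta}\;\Psi(\sqrt{\rho_0\otimes\theta})\big]\ge1-cL^{-2}\log L .
$$

Lemma 1 completes the proof, with $\omega=\theta\otimes\pi_N$. ∎

### B. Approximate independence and separability imply commutativity

Equation (3) shows that entanglement across a shield prevents closeness to a Markov chain. The next theorem is a converse for shields whose two outer layers already screen well.

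**Theorem 1.** *Let $\rho$ be a state on $ABC$, with $B=B_1MB_2$. Suppose that*

$$
I(A:MB_2C|B_1)\le\epsilon,\qquad I(AB_1M:C|B_2)\le\epsilon,\qquad \log d_{B_1B_2}\le\epsilon^{-1/8}.
$$

*Then*

$$
\Delta(A:C|B)\le\sqrt{\operatorname{ent}(B_1:B_2)}+c\,\varphi(\epsilon).
$$

The idea is to exchange the middle layer $M$ for a classical register $Z$ that labels a separable decomposition. Lemma 2 allows this exchange if $B_1B_2$ screens both $M$ and $Z$ from $AC$. We may assume that $\epsilon$ is small. For $M$, the chain rule gives

$$
I(AC:M|B_1B_2)=I(A:M|B_1B_2)+I(C:M|AB_1B_2)\le2\epsilon. \tag{14}
$$

An arbitrary separable decomposition need not have the corresponding property, so we construct one that does.

By Eq. (4), there are channels $\mathcal R_1:B_1\to AB_1$ and $\mathcal R_2:B_2\to B_2C$ such that $\mathcal R=\mathcal R_1\otimes\mathcal R_2$ satisfies

$$
\|\mathcal R(\rho_{B_1B_2})-\rho_{AB_1B_2C}\|_1\le4\sqrt\epsilon. \tag{15}
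$$

Let $\theta_0=\sum_zp_z|z\rangle\langle z|_Z\otimes\alpha_z\otimes\alpha'_z$ extend a separable state closest to $\rho_{B_1B_2}$. Define $\theta_{j+1}=\operatorname{Tr}_{AC}\mathcal R(\theta_j)$.

The numbers $I(Z:B_1B_2)_{\theta_j}$ are nonincreasing and lie in $[0,\epsilon^{-1/8}]$. Hence, for some $j<\lceil\epsilon^{-1/4}\rceil$, the decrease from $j$ to $j+1$ is at most $\epsilon^{1/8}$. Put $\sigma=\mathcal R(\theta_j)$. Data processing gives

$$
I(AC:Z|B_1B_2)_\sigma\le I(Z:B_1B_2)_{\theta_j}-I(Z:B_1B_2)_{\theta_{j+1}}\le\epsilon^{1/8}. \tag{16}
$$

Applying Eq. (15) $j+1$ times gives

$$
\|\sigma_{AB_1B_2C}-\rho_{AB_1B_2C}\|_1\le\operatorname{ent}(B_1:B_2)+8\epsilon^{1/4}. \tag{17}
$$

Because $\mathcal R$ is a product channel, $AB_1$ and $B_2C$ are independent in $\sigma$ given $Z$. So $\sigma$ is an exact Markov chain $A$–$B_1ZB_2$–$C$.

Now apply Lemma 2 to Eqs. (14) and (16), with ancilla states $\omega$ and $\omega'$. The first application erases $M$ from $\rho$, and the second erases $Z$ from $\sigma$. Equation (17) compares what remains. Thus, up to a unitary that acts on neither $A$ nor $C$, the states

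$$
\rho\otimes\pi_Z\otimes\omega\otimes\omega'\qquad\text{and}\qquad\sigma\otimes\pi_M\otimes\omega\otimes\omega'
$$

are within distance

$$
c\,\varphi(2\epsilon)+\sqrt{\operatorname{ent}(B_1:B_2)+8\epsilon^{1/4}}+c\,\varphi(\epsilon^{1/8}).
$$

Such a unitary preserves the Markov condition, which proves the theorem. ∎

We now apply this to a region, the shield around it, and the rest of the lattice. No decay of correlations is assumed, so ordered and critical systems are included.

**Theorem 2.** *Let $\rho$ be a Gibbs state as in Sec. II B, at any $\beta>0$. Let $A$ be a nonempty proper subset of $\Lambda$, and put $B=A^\ell\setminus A$ and $C=\Lambda\setminus A^\ell$. There is a constant $c$ such that, for integers $w$:*

*(a) If $w\ge c\log(2|\partial A|)$ and $\ell\ge c|\partial A|w^D$, then*

$$
\Delta(A:C|B)\le c\,\frac{\log w}{w}.
$$

*In particular, $\Delta=O(\ell^{-1/D}\log\ell)$ for each fixed $A$, uniformly in $\Lambda$.*

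*(b) If $c\log(\ell|\partial A|)\le w<\ell/2$, then*

$$
\Delta(A:C|B)\le\sqrt{\operatorname{ent}(A^w:\Lambda\setminus A^{\ell-w})}+c\,\frac{\log w}{w}.
$$

We start with (b). Take $B_1=A^w\setminus A$ and $B_2=A^\ell\setminus A^{\ell-w}$. The shield has at most $|\partial A|(2\ell+1)^D$ sites, and it contains the boundaries of $A^w$ and $A^{\ell-w}$. Theorem A and the lower bound on $w$ therefore give all three hypotheses of Theorem 1 with $\epsilon=e^{-w/2\xi}$. Since $\operatorname{ent}$ does not increase under partial traces, (b) follows.

For (a), observe that $\Delta$ cannot increase when sites are moved from $C$ into $B$. We may thus take $\ell=\lceil c_1|\partial A|w^D\rceil$ for a constant $c_1$ of our choice. Theorem A gives

$$
I(B_1:B_2|M)\le I(AB_1:B_2C|M)\le c|B|e^{-(\ell-2w)/\xi},
$$

while $\log d_{B_1}\le|\partial A|(2w+1)^D\log q$. For large $c_1$, Eq. (5) yields $\operatorname{ent}(B_1:B_2)\le e^{-w}$. The assumed lower bound on $w$, with a large enough constant, implies the one used in (b). Theorem 1 now proves (a). ∎

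Together, part (b) and Eq. (3) give an equivalence for regions whose boundary is polynomial in $\ell$, such as macroscopic cubes and slabs. The Markov distance tends to zero along all such families if and only if the entanglement $\operatorname{ent}(A:C)$ does.

### C. When does a state coarse grain to a commuting Gibbs state?

So far we have treated one shield at a time. A network requires a single state that is Markov across all shields. On a chain, no further assumption is needed.

**Theorem 3.** *Let $\rho$ be a state on a chain of particles of dimension at most $q$. Suppose that $I(A:C|B)\le c_0e^{-|B|/\xi}$ for every partition into consecutive intervals. Divide the chain into blocks of length at least $\ell\ge2$. Then there are ancillas in a product state $\omega$, one per block, and a Gibbs state $\sigma$ of commuting terms on neighboring blocks, such that*

$$
\mathsf d_Y(\rho\otimes\omega,\sigma)\le c\,k\,\frac{\log\ell}{\ell}
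$$

*for every set $Y$ of $k$ consecutive blocks. Here $c$ depends only on $q,c_0,\xi$.*

By Theorem A, this covers every finite-range Gibbs state on a chain, at every positive temperature.

We may assume that $\ell$ is large. Apply Theorem 1 to each block, with $A$ and $C$ the parts of the chain on either side. Let $B_1$ and $B_2$ be its first and last $w=\lfloor\kappa\ell\rfloor$ sites. The hypotheses hold with $\epsilon=c_0e^{-w/\xi}$. If the constant $\kappa$ is small, Eq. (5) gives $\operatorname{ent}(B_1:B_2)\le e^{-w}$.

We obtain an ancilla for each block $i=1,\dots,n$. For every $i$, the state $\tau=\rho\otimes\omega$ is within $\delta=c\log\ell/\ell$ of a state $\sigma_i$ that is Markov across block $i$. By Eq. (1), this block decomposes as $\bigoplus_{z_i}L_{z_i}\otimes R_{z_i}$. For $0\le i\le n$, call $R_{z_i}\otimes L_{z_{i+1}}$ *link $i$*, taking the missing factors and labels at the ends to be trivial.

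Let $\tilde\tau$ be $\tau$ with all labels $z_i$ dephased. Dephasing $z_i$ fixes $\sigma_i$, so it moves $\tau$ by at most $2\delta$. Hence $\mathsf d_Y(\tau,\tilde\tau)\le2k\delta$.

Write $\tilde\tau_{[a,i]}$ for the marginal on links $a,\dots,i$ and labels $z_a,\dots,z_{i+1}$. Let $\mathcal A_i$ be the channel that reads $z_i$ and appends link $i$ and label $z_{i+1}$ in their conditional state under $\tilde\tau$. Define $\mathcal A_i'$ in the same way from the dephased $\sigma_i$. The two sides of $\sigma_i$ are independent given $z_i$, so for $a\le i$,

$$
\mathsf d\big(\tilde\tau_{[a,i]},\ \mathcal A'_i\tilde\tau_{[a,i-1]}\big)\le2\delta .
$$

The distance between $\mathcal A'_i\tilde\tau_{[a,i-1]}$ and $\mathcal A_i\tilde\tau_{[a,i-1]}$ does not depend on $a$, because for each $z_i$ the two states have the same factor on the left. Taking $a=i$ above shows that this distance is at most $2\delta$. Therefore

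$$
\mathsf d\big(\tilde\tau_{[a,i]},\ \mathcal A_i\tilde\tau_{[a,i-1]}\big)\le4\delta. \tag{18}
$$

Let $\sigma$ be the state generated by applying $\mathcal A_0,\dots,\mathcal A_n$ in turn. Each label has the same distribution in $\sigma$ as in $\tilde\tau$. The set $Y$ is covered by $k+1$ consecutive links, so Eq. (18) gives $\mathsf d_Y(\tilde\tau,\sigma)\le4(k+1)\delta$.

By construction, $\sigma$ is a product of positive semidefinite operators, one per link. Each acts on its link and is controlled by the two adjacent labels, so these operators commute. Add an arbitrarily small multiple of the identity to each, normalize, and take logarithms. This gives the required commuting Hamiltonian. ∎

In higher dimensions we follow the route suggested in Ref. [3], through phases of matter. Mixed-state phases are defined using circuits of channels whose gates can be undone locally [22]. We use an entropic form of this condition.

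**Definition 2 (Reversible circuit).** Consider a circuit of channels whose gates have disjoint supports within each layer. It is *$\epsilon$-reversible on $\rho$* if each gate, applied alone to the state entering its layer, lowers the mutual information between its support and the rest of the system by at most $\epsilon$.

Locally reversible circuits are known to lift to unitary circuits on canonical purifications [23]. For our purpose the unitaries must not touch the purifying system, and Lemma 2 provides this.

**Theorem 4.** *Let a circuit with $m$ layers and gates of diameter at most $\ell$ be $\epsilon$-reversible on $\rho$, with output $\rho'$. Let $\rho''$ be any commuting Gibbs state of range $\ell$. Then there are ancillas in a product state $\omega$, one per gate, and a commuting Gibbs state $\sigma$ of range $(2m+1)\ell$, such that for every region $Y$,*

$$
\mathsf d_Y(\rho\otimes\omega,\sigma)\le\mathsf d_{Y^{m\ell}}(\rho',\rho'')+c\,n_Y\,\varphi(\epsilon).
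$$

*Here $n_Y$ is the number of gates that meet $Y^{2m\ell}$. A gate on $X$ needs at most $c\log(2d_X)\log^8(1/\epsilon)$ ancilla qubits.*

Consider one gate $\mathcal N$ on $X$. Let $\tau$ be the state entering its layer, and let $R$ be the rest of the system. Dilate $\mathcal N$ to a unitary on $XE$, where $d_E=d_X^2$ and $E$ starts in $|0\rangle$. After this unitary,

$$
I(R:E|X)=I(R:X)_\tau-I(R:X)_{\mathcal N(\tau)}\le\epsilon .
$$

Start instead with $E$ maximally mixed, together with the ancilla of Lemma 2. One application of that lemma prepares $E$ in $|0\rangle$. We then apply the dilation, and a second application erases $E$. This gives a unitary on $X$ and its ancillas that implements $\mathcal N$ on $\tau$ and returns the ancillas, with error $c\varphi(\epsilon)$. Attach these ancillas to a site of $X$.

Let $U$ be the circuit formed by these unitaries. After $j$ layers, let $e_j(Y)$ be the distance on $Y$ between the unitary evolution of $\rho\otimes\omega$ and the channel evolution of $\rho$ tensored with $\omega$.

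Only gates that meet $Y$ affect the marginal on $Y$. Gates in one layer commute, so we can replace them one at a time and use monotonicity of $\mathsf d$. This gives

$$
e_j(Y)\le e_{j-1}(Y^\ell)+c\,\varphi(\epsilon)\cdot\#\{\text{gates of layer }j\text{ that meet }Y\}. \tag{19}
$$

Set $\sigma=U^\dagger(\rho''\otimes\omega)U$. The state $\omega$ has full rank, so $\rho''\otimes\omega$ is a commuting Gibbs state. Conjugation by $U$ preserves commutation and increases the range by at most $2m\ell$. Finally,

$$
\mathsf d_Y(\rho\otimes\omega,\sigma)\le\mathsf d_{Y^{m\ell}}\big(U(\rho\otimes\omega)U^\dagger,\ \rho''\otimes\omega\big).
$$

Equation (19) and the triangle inequality complete the proof. ∎

**Theorem 5.** *Let $\rho$ be a Gibbs state as in Sec. II B, in any dimension, with $\beta\le\beta_0$. Tile the lattice by blocks of side $\ell$, and let $c\log\ell\le w\le\ell/3$. There are ancillas in a product state $\omega$, with at most $c\,\ell^{D-1}w^9$ qubits per block, and a commuting Gibbs state $\sigma$ of range $c\ell$, such that*

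$$
\mathsf d_Y(\rho\otimes\omega,\sigma)\le c\,k\,\frac{\log w}{w}
$$

*for every union $Y$ of $k$ blocks.*

Taking $w=\lfloor\ell/3\rfloor$ gives the rate $\log\ell/\ell$. Taking $w=\lfloor\ell^{1/10}\rfloor$ makes both the error and the density of ancillas tend to zero.

To prove the theorem we erase walls between the blocks in a bounded number of rounds, reversing a patching procedure like that of Ref. [24]. The wall $C_b$ of block $b$ consists of the sites with some coordinate among the first $w$ values in that block. Call the remaining sites its core.

Let gate $b$ replace $C_b$ by the maximally mixed state, and regard it as supported on $X_b=C_b^w$. This set has diameter at most $2\ell$ and contains $O(\ell^{D-1}w)$ sites. Sorting the blocks by the parities of their coordinates arranges the gates in $2^D$ layers with disjoint supports.

The state entering a layer has the form $\rho_S\otimes\pi_{\Lambda\setminus S}$. By Theorem B, the mutual information lost by gate $b$ is

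$$
I\big(C_b:S\setminus X_b\,\big|\,(S\cap X_b)\setminus C_b\big)_\rho\le c\,\ell^De^{-w/\xi}\le\epsilon:=e^{-w/2\xi}.
$$

The output $\rho'$ is the marginal of $\rho$ on the cores, with maximally mixed walls. Let $\rho''$ be the product of its block marginals. This state has full rank, so it is a commuting Gibbs state of range $\ell$.

Distinct cores are more than $w$ apart. By Theorem B, each has mutual information at most $\epsilon$ with the union of the others. Hence $\rho'$ and $\rho''$ are within $k'\sqrt\epsilon$ on any $k'$ blocks. Theorem 4 now gives the result, since $O(k)$ gates and blocks are involved. ∎

The proof also shows that $\sigma$ is a unitary circuit of depth $2^D$, with gates of diameter at most $2\ell$, applied to a product of block and ancilla states.

### D. How fast can the convergence be?

The conditional mutual information in these theorems is exponentially small, so one might expect an exponentially small error. This is false.

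**Theorem 6.** *Let $\rho$ be the Gibbs state, at any $\beta>0$, of the XX chain $H=\sum_x(\sigma_x^+\sigma_{x+1}^-+\text{h.c.})$ on $3\ell$ qubits. Let $A,B,C$ be its three consecutive thirds. Let $\omega$ be any state of ancillas, distributed in any way among the thirds. There is $c_\beta>0$, depending only on $\beta$, such that for all large $\ell$ every Markov chain $\sigma$ satisfies*

$$
\mathsf d(\rho\otimes\omega,\sigma)\ge c_\beta/\ell .
$$

The reason is that nearby states generate similar dynamics for a long time, whereas the dynamics generated by a Markov chain never crosses its shield.

By continuity we may assume that $\sigma$ and $\tau=\rho\otimes\omega$ have full rank. Put $\delta=\mathsf d(\tau,\sigma)$ and $v=\sigma^{it}\tau^{-it}$. The function $x\mapsto x^{1+2it}$ has Lipschitz constant at most $1+2|t|$. Expanding in the two eigenbases shows that the same bound holds for matrices in the Hilbert–Schmidt norm. Thus

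$$
\|(v^\dagger-1)\sqrt\tau\|_2=\|(v-1)\sqrt\tau\|_2\le\delta+\|\sigma^{1/2+it}-\tau^{1/2+it}\|_2\le\kappa,
$$

where $\kappa=(2+2|t|)\delta$.

Let $m(x)=\|\tau^{-1/2}x\tau^{1/2}\|$. Let $a$ and $b$ be contractions on $A$ and $C$, and put $a_t=\tau^{it}a\tau^{-it}$. Since $m$ is submultiplicative and $m(a_t)=m(a)$, every operator $y$ satisfies

$$
\|(va_tv^\dagger-a_t)y\sqrt\tau\|_2\le\|(v^\dagger-1)y\sqrt\tau\|_2+\|(v-1)a_ty\sqrt\tau\|_2\le\kappa\,m(y)(1+m(a)).
$$

By Eq. (2), the operator $va_tv^\dagger=\sigma^{it}a\sigma^{-it}$ commutes with $b$. Taking $y=b$ and $y=1$ gives

$$
\|[a_t,b]\sqrt\tau\|_2\le(2+2|t|)(1+m(a))(1+m(b))\,\delta. \tag{20}
$$

The Jordan–Wigner transformation maps $H$ to free fermions whose hopping matrix $h$ is the adjacency matrix of the chain. Let $n(f)$ be the occupation of a normalized mode $f$. If $f$ is supported on an interval, so is $n(f)$. Since $\|h\|\le2$, we have $m(n(f))\le e^{2\beta}$.

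Fix a nonzero smooth function $F$ with support in $(0,1)$. Define the wave packet $f_s(x)\propto(-i)^xF((x-2s)/\ell)$, with a constant prefactor that normalizes $f_0$. Taylor's theorem gives $\|(i\partial_s-h)f_s\|=O(\ell^{-3})$ for $0\le s\le\ell$. Hence $f'=e^{-i\ell h}f_0$ is within $O(\ell^{-2})$ of $f_\ell$.

The mode $f_0$ is supported in $A$, and $f_\ell$ is supported in $C$. For large $\ell$ we can therefore choose a normalized mode $g$ in $C$ with $|\langle g,f'\rangle|=1/2$.

Take $a=n(f_0)$, $b=n(g)$ and $t=\ell/\beta$, so that $a_t=n(f')$. The commutator $[n(f'),n(g)]$ acts on the two modes spanning $f'$ and $g$. Its eigenvalues are $\pm i\sqrt3/4$ when they contain exactly one particle, and zero otherwise.

The reduced state of these modes is Gaussian, with occupations in $[p,1-p]$, where $p=(1+e^{2\beta})^{-1}$. So they contain exactly one particle with probability at least $p$. The left side of Eq. (20) is then at least $\sqrt{3p}/4$, which proves the theorem. ∎

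It follows that the rate in Theorem 3 is optimal up to the logarithm. So is the rate $\log\ell/\ell$ in Theorem 5, in every dimension. To see this, fill a box whose side is three times the range of $\sigma$ with parallel XX chains, and count all but one of the chains as ancillas.

## IV. Conclusion and Discussion

We have shown that, with uncorrelated ancillas, coarse graining brings one-dimensional Gibbs states and high-temperature Gibbs states arbitrarily close to commuting Gibbs states on any fixed number of adjacent blocks. At all positive temperatures and in all dimensions, the corresponding statement holds across each sufficiently wide shield. In these regimes, the suggestion of Brown and Poulin holds as a statement about the distance between states.

The two natural measures of Markovianity behave differently. The conditional mutual information is sensitive to propagation over a time of order $\beta$ [7], and it decays exponentially. The distance to an exact Markov chain is sensitive to the much longer time a signal needs to cross the shield, and Eq. (20) bounds it below by the inverse of that time.

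We have not proved the network statement at low temperature for $D\ge2$. Theorem 4 reduces it to finding a suitable reversible circuit to a commuting model. Theorem 2 shows that the statement for a single macroscopic shield is equivalent to the vanishing of entanglement, in trace norm, between distant macroscopic regions. We also do not know whether the ancillas can be removed altogether.

Finally, Ref. [3] asks whether a Hamiltonian whose Gibbs state is exactly Markov must be exactly a sum of commuting terms at some finite scale. Our results do not decide that algebraic question. They do show that at high temperature, with ancillas allowed, any such obstruction becomes undetectable on a fixed number of blocks as the blocks grow.
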